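\documentclass[letterpaper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\fr}{\operatorname{fr}}

\begin{document}

\title{The loss rate of an underloaded $D/D/1$ vacation queue with impatient customers: an exceptional set of dimension $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
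\maketitle

\begin{abstract}
We ask whether a queue with single vacations and impatient customers must have a long-run fraction of lost customers. Arrivals occur at integer times, services last $\sigma<1$, vacations last $V$, and patience times are i.i.d. We first give a Diophantine condition on $(\sigma,V)$ under which the fraction converges almost surely for every patience distribution. We then show that the pairs $(\sigma,V)$ for which convergence fails for some patience distribution form a set of Hausdorff dimension exactly $4/3$. Failure already occurs for constant patience and an initially empty system. As a by-product, the pairs of angles that admit a non-uniquely ergodic double rotation of the circle also have dimension $4/3$.
\end{abstract}

\section{Introduction}

Consider a link that receives real-time packets at regular intervals and turns to other traffic for a fixed time whenever its buffer empties. A packet that would wait too long is dropped. This is an instance of the vacation queue with impatient customers of Boumahdaf \cite{Bou16}, and its basic performance measure is the long-run fraction of customers who are lost. The stability theorem of \cite{Bou16} concerns vacations that are shorter on average than the inter-arrival times. For general i.i.d.\ input, a limiting regime is taken there as an assumption. We ask whether the weakest consequence of such a regime can fail: \emph{must the fraction of lost customers converge?}

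We answer this when the inter-arrival time is $1$, the service time is a constant $\sigma<1$, the vacation time is a constant $V$, and the patience times are i.i.d. Without vacations, or without impatience, this queue loses only finitely many customers. With both, the answer depends on the arithmetic of $(\sigma,V)$.
\begin{itemize}
\item If the vector $((\sigma-1)/V,-1/V)$ is not singular on average, the fraction converges almost surely, for every patience distribution and every initial workload (Theorem~\ref{th:exist}).
\item The pairs $(\sigma,V)$ for which convergence can fail form a set of Hausdorff dimension exactly $4/3$. This dimension is reached in every non-empty open subset of $(0,1)\times(1,\infty)$, with constant patience and an empty start. The fraction may oscillate between nearly $0$ and nearly $1/2$ (Theorem~\ref{th:dim}).
\item If $V>1$ and $1,\sigma,V$ are rationally independent, a constant patience $D\in(1,V)$ gives several stationary workload distributions exactly when the loss probability jumps at $D$. There are at most countably many such $D$ (Theorem~\ref{th:const}).
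\end{itemize}

The stability of queues with impatience was studied by Baccelli, Boyer and Hebuterne \cite{BBH} through regeneration, and by Moyal \cite{Moy} and Boumahdaf \cite{Bou16} through renovating events. These arguments use visits of the workload to zero, which long vacations can prevent altogether. We observe that the workload then moves on a circle. For constant patience it follows a \emph{double rotation}, a map that rotates two complementary arcs by different angles. These maps were introduced by Suzuki, Ito and Aihara \cite{SIA}, and the loss rate corresponds to their discharge number. Non-uniquely ergodic double rotations were found by Bruin and Troubetzkoy \cite{BT} in a two-parameter subfamily. For that subfamily there are also criteria for unique ergodicity in terms of renormalization digits \cite{BT,HS}. Bruin and Clack \cite{BC} and Artigiani, Fougeron, Hubert and Skripchenko \cite{AFHS} showed that unique ergodicity is typical for measures invariant under renormalization, and \cite{AFHS} proves that the parameters of infinite type have dimension less than $3$. To our knowledge, neither a Diophantine criterion on the two angles that covers every position of the break point, nor the dimension of the exceptional angles, was known. Corollary~\ref{cor} gives both.

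Our criterion is modelled on that of Masur \cite{Mas} for translation flows, with lattices of $\R^3$ in place of surfaces. Its proof uses the fact that coalescing planar walks cannot cross. Chaika and Krishnan \cite{CK} studied such walks in general stationary environments and built an example with no asymptotic direction. Random walks on the circle with place-dependent probabilities and opposite steps $\pm\alpha$ go back to Sinai \cite{Sin}. The upper bound $4/3$ combines our criterion with a theorem of Kadyrov, Kleinbock, Lindenstrauss and Margulis \cite{KKLM}, which extends Cheung's computation for singular pairs \cite{Che}. The lower bound is a direct construction. Like those of Keane \cite{Kea} and of \cite{BT}, it keeps two families of orbit segments almost separate through infinitely many inducing steps.

Section~\ref{s:model} sets up the model and its reduction to the circle. Section~\ref{s:stab} gives the criterion for convergence, Section~\ref{s:const} treats constant patience, and Section~\ref{s:osc} computes the dimension. The proofs are in the appendix.

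\section{Description of the model}
\label{s:model}

\subsection{The workload sequence}

Fix $0<\sigma<1$ and $V>0$. Customer $C_n$, $n\ge0$, arrives at time $n$ with patience $D_n$. The $D_n$ are i.i.d.\ with an arbitrary law $G$ on $[0,\infty]$. The customer finds a workload $W_n$, which includes any residual vacation. He is served if $W_n\le D_n$ and is lost otherwise. When a service leaves the system empty, the server takes one vacation. If nobody is waiting on its return, it stays idle until the next arrival. The recursion of \cite{Bou16} then reads
\begin{equation}
\label{rec}
X_n=W_n+\sigma\mathbf 1_{W_n\le D_n}-1,\qquad
W_{n+1}=\begin{cases}X_n&\text{if }X_n>0,\\ [X_n+V\mathbf 1_{N_n>0}]^+&\text{if }X_n\le0.\end{cases}
\end{equation}
Here $W_0\ge0$ is deterministic. The integer $N_n$ counts the served customers among $C_{m+1},\dots,C_n$, where $m<n$ is the last index with $X_m\le0$ (and $m=-1$ if there is none). The number of losses is
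\[
L_n=\#\{0\le i<n:\ W_i>D_i\},
\]
and the \emph{loss rate} is $\lim L_n/n$ when this limit exists.

We shall sometimes assume
\begin{description}
\item[H] $V>1$, and $D_n\ge1$ almost surely.
\end{description}
Under \textbf{H}, a lost customer has $W_n>1$, hence $X_n>0$. So $X_n\le0$ implies $N_n>0$ and $W_{n+1}=X_n+V>0$. The workload is then a Markov chain that never vanishes after time $0$.

\subsection{The workload on a circle}

While the workload exceeds $V$, each step either lowers it by at least $1-\sigma$ or brings it into $[0,V]$. It never leaves $[0,V]$. Identify $\T=\R/\Z$ with $(0,1]$ and put
\begin{equation}
\label{angles}
x_n=\frac{W_n}{V}\bmod 1,\qquad \theta=(\alpha,\beta)=\Big(\frac{\sigma-1}{V},-\frac1V\Big),\qquad g(x)=\mathbb P(D_0<Vx).
\end{equation}
Vacations disappear modulo $V$. Hence, if $0<W_n\le V$ and $W_{n+1}\ne0$, we have $x_{n+1}=x_n+\alpha$ when $C_n$ is served and $x_{n+1}=x_n+\beta$ when $C_n$ is lost.

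\begin{definition}
Let $\theta=(\alpha,\beta)\in\R^2$ and let $g:(0,1]\to[0,1]$ be non-decreasing. The $(\theta,g)$-chain on $\T$ moves from $x$ to $x+\beta$ with probability $g(x)$, and to $x+\alpha$ otherwise. For $g=\mathbf 1_{(c,1]}$ with $0<c<1$, it is a deterministic map $f_{\theta,c}$, called a double rotation.
\end{definition}

Under \textbf{H}, the stationary workload distributions are those of the chain given by \eqref{angles}, rescaled to $(0,V]$. We call $\theta$ \emph{independent} if $1,\alpha,\beta$ are linearly independent over $\mathbb Q$. For \eqref{angles}, this is the same as rational independence of $1,\sigma,V$.

\section{Stability of the loss rate}
\label{s:stab}

Write $\|\cdot\|$ for the distance to the nearest integer.

\begin{definition}
A vector $\theta\in\R^2$ is singular on average if, for every $\varepsilon>0$, the set of integers $m\ge1$ for which
\begin{equation}
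\label{dirichlet}
\|\theta\cdot z\|<\varepsilon\,4^{-m},\qquad 0<|z|<2^m
\end{equation}
has a solution $z\in\Z^2$ has density one. Otherwise we call $\theta$ regular. A pair $(\sigma,V)$ is regular if the vector $\theta$ in \eqref{angles} is.
\end{definition}

A regular vector is independent. We use the following case of \cite[Corollary~1.2]{KKLM}:
\begin{equation}
\label{kklm}
\dim_H\{\theta\in\R^2:\ \theta\text{ is singular on average}\}\le 4/3 .
\end{equation}
The map $(\sigma,V)\mapsto\theta$ is a diffeomorphism onto its image, so the same bound holds for the non-regular pairs $(\sigma,V)$.

The first lemma relates time averages to stationary laws.

\begin{lemma}
\label{l:emp}
Let $\theta$ be independent.
\begin{enumerate}[(i)]
\item For every integer $M\ge1$ there is $\omega_M>0$, not depending on $g$, such that every stationary law of the $(\theta,g)$-chain gives mass at most $1/M$ to each arc shorter than $\omega_M$.
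\item Consider the queue, with the notation \eqref{angles}. Almost surely on the event that $\{n:W_n=0\}$ has density zero, the following holds. If $n^{-1}\sum_{i<n}\delta_{x_i}$ converges weakly to $\mu$ along a subsequence, then $\mu$ is stationary and $L_n/n\to\int g\,d\mu$ along that subsequence.
\end{enumerate}
\end{lemma}

The central step is the next proposition. To prove it, we draw the numbers of served and lost customers as a path in $\Z^2$. Two loss rates would give two slopes. Regularity lets us make two such paths cross in a region where they see almost the same environment, and there they would have to coalesce instead.

\begin{proposition}
\label{p:cross}
Let $\theta$ be regular and let $g:(0,1]\to[0,1]$ be non-decreasing. Then $\int g\,d\mu$ has the same value for all stationary laws $\mu$ of the $(\theta,g)$-chain.
\end{proposition}

\begin{theorem}
\label{th:exist}
Let $(\sigma,V)\in(0,1)\times(0,\infty)$ be regular. For every patience law $G$ and every $W_0$, the fraction $L_n/n$ converges almost surely. Under \textbf{H}, the limit is a constant that does not depend on $W_0$.
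\end{theorem}

\begin{remark}
If $1,\sigma,V$ is a basis of a real cubic field, then so is $1,\alpha,\beta$. Taking norms gives $\|\theta\cdot z\|\ge c|z|^{-2}$ for some $c>0$ and all $z\neq0$, so the pair is regular. An example is $\sigma=2^{-1/3}$, $V=2^{1/3}$.
\end{remark}

\section{The case of constant patience}
\label{s:const}

Let $V>1$ and $D_n=D\in(1,V)$. Then \textbf{H} holds, and the workload follows $f_{\theta,c}$ with $c=D/V$. Let $\ell_-(D)$ and $\ell_+(D)$ be the infimum and the supremum of the loss probability $\mathbb P(W>D)$ over all stationary workload distributions.

The next lemma says that the loss probability determines the whole distribution. It is the analogue of a classical fact about interval exchanges and surface flows \cite{Kat}.

\begin{lemma}
\label{l:det}
Let $\theta$ be independent and $0<c<1$. Two $f_{\theta,c}$-invariant probability measures that give the same mass to $(c,1]$ are equal.
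\end{lemma}

\begin{theorem}
\label{th:const}
Let $0<\sigma<1<V$ with $1,\sigma,V$ rationally independent, and let $D\in(1,V)$.
\begin{enumerate}[(i)]
\item If $D<D'<V$, then $\ell_+(D')\le\ell_-(D)$. Both functions $\ell_\pm$ have left limit $\ell_+(D)$ and right limit $\ell_-(D)$ at $D$.
\item The stationary workload distribution is unique if and only if $\ell_-(D)=\ell_+(D)$. In that case, for every $W_0$, the empirical distribution of the workload converges weakly to it, and $L_n/n\to\ell_+(D)$.
\item Uniqueness holds for all but countably many $D$. If $(\sigma,V)$ is regular, it holds for all $D\in(1,V)$, and the loss rate is continuous on this interval.
\end{enumerate}
\end{theorem}

The staircase-like dependence of the discharge number on $c$ was studied in \cite{SIA}, and we claim no priority for the elementary monotonicity in (i).

\section{Oscillation of the fraction of lost customers}
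\label{s:osc}

Let $\mathcal E$ be the set of $(\sigma,V)\in(0,1)\times(0,\infty)$ such that, for some $G$ and some $W_0$, the fraction $L_n/n$ diverges with positive probability. Let $\mathcal E_0\subset\mathcal E$ be the set of pairs for which it diverges with $W_0=0$ and some constant patience $D\in(1,V)$.

\begin{theorem}
\label{th:dim}
For every non-empty open set $\mathcal O\subset(0,1)\times(1,\infty)$,
\[
\dim_H\mathcal E=\dim_H(\mathcal E_0\cap\mathcal O)=\frac43 .
\]
Moreover, let $0<\eta<1/4$. For a set of pairs $(\sigma,V)$ of dimension $4/3$, there is a constant patience $D\in(1,V)$ such that the queue started empty satisfies
\[
\liminf_{n\to\infty}\frac{L_n}n\le\eta,\qquad \limsup_{n\to\infty}\frac{L_n}n\ge\frac12-\eta .
\]
\end{theorem}

\begin{corollary}
\label{cor}
If $\theta$ is regular, then $f_{\theta,c}$ is uniquely ergodic for every $c\in(0,1)$. The set of $\theta\in\R^2$ for which some $f_{\theta,c}$ is not uniquely ergodic has Hausdorff dimension $4/3$.
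\end{corollary}

The lower bound comes from a renormalization: near its patience threshold, a suitably chosen queue contains a reflected copy of a system of the same form. For $a,v,b>0$ and $0<\delta<v$, put $d=v-\delta$ and define $T=T[a,v,b,\delta]$ on $\R\setminus\{0,d\}$ by
\[
T(x)=\begin{cases}x+v&\text{if }x<0\quad\text{(a V-step, for vacation)},\\ x-a&\text{if }0<x<d\quad\text{(an A-step, for admission)},\\ x-b&\text{if }x>d\quad\text{(a B-step, for balking)}.\end{cases}
\]
The queue of Section~\ref{s:const} corresponds to $(a,v,b,d)=(1-\sigma,V,1,D)$. If $W_0=0$, the positive terms of the $T$-orbit of $-a$ are $W_1,W_2,\dots$, for as long as this orbit is defined. The orbits we construct never meet $0$ or $d$, so the rule for breaking ties plays no role.

A \emph{digit} is a tuple $e=(p,q,\bar p,\bar q,j,k)$ of non-negative integers with
\[
q\bar p-\bar qp=1,\qquad 1\le p\le q,\qquad 1\le\bar q\le q/2,\qquad j<q/2 .
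\]
These conditions imply $1\le\bar p\le p$. A digit links two triples $(a,v,b)$ and $(a',v',b')$ by
\begin{equation}
\label{down}
a=pb'-\bar pa',\qquad v=qb'-\bar qa',\qquad b=v'+kv-ja,
\end{equation}
or equivalently by
\begin{equation}
\label{up}
a'=pv-qa,\qquad b'=\bar pv-\bar qa,\qquad v'=b+ja-kv .
\end{equation}
The \emph{count} of an orbit segment lists its numbers of A-, V- and B-steps, in this order.

\begin{lemma}
\label{l:ren}
Let $0<a'\le v'\le b'/10$ and $0<\delta'<v'$, and put $d'=v'-\delta'$ and $T'=T[a',v',b',\delta']$. Given a digit, define $a,v,b$ by \eqref{down}, assume $b>0$, and put
\[
\delta=b'-v'+\delta',\qquad T=T[a,v,b,\delta],\qquad J'=(-\delta,v'),\qquad h(x')=d-x' .
\]
Then $T'$ maps $J'\setminus\{0,d'\}$ into $J'$, we have $h(J')\subset(0,v)$, and the following hold.
\begin{enumerate}[(i)]
\item For $x'\in J'\setminus\{0,d'\}$, the $T$-orbit of $h(x')$ reaches $h(T'x')$. The count is $(q,p,0)$, $(j,k,1)$ or $(\bar q,\bar p,0)$, according as $T'$ makes an A-, a V- or a B-step at $x'$.
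\item The $T$-orbit of $-a$ reaches $h(d'-a')$ with count $(q-\bar q-1,\,p-\bar p+1,\,0)$.
\item The $T$-orbit of $d-a$ reaches $h(-a')$ with count $(q-1,p,0)$.
\end{enumerate}
\end{lemma}

We next choose the digits. Let $\Delta=\{(s,t):0\le s\le t\le1/10\}$. For a digit $e$, put $\Phi_e(s,t)=(a/b,v/b)$, where $(a,v,b)$ is given by \eqref{down} with $(a',v',b')=(s,t,1)$. Fix an integer $n_0\ge10$, and for $n\ge2$ set
\[
K_n=2^{(n+n_0)^2},\qquad \varepsilon_n=128^{-(n+n_0)} .
\]
Let $E_n$ be the set of digits obtained as follows. Choose a prime $\bar q\in[K_n/4,K_n/2]$ and integers
\[
1\le\bar p\le\varepsilon_nK_n,\qquad 0\le j<\varepsilon_nK_n,\qquad 16K_n\le k\le17K_n .
\]
Let $q$ be the least integer $\ge K_n$ with $q\bar p\equiv1\pmod{\bar q}$, and let $p=(q\bar p-1)/\bar q$. Then
\begin{equation}
\label{sizes}
K_n\le q\le2K_n,\qquad p/q<\bar p/\bar q\le4\varepsilon_n,\qquad (j+1)/k\le\varepsilon_n .
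\end{equation}
The exponents $4$ and $3$ in the last lemma produce the dimension.

\begin{lemma}
\label{l:sep}
There is an absolute constant $c_0>0$ such that, for all $n\ge2$:
\begin{enumerate}[(i)]
\item $\#E_n\ge c_0\,\varepsilon_n^2K_n^4/\log K_n$;
\item for $e\in E_n$, we have $\Phi_e(\Delta)\subset\Delta\cap\{s>0\}$, and $|\Phi_e(\zeta)-\Phi_e(\zeta')|\ge c_0K_n^{-3}|\zeta-\zeta'|$ on $\Delta$;
\item the sets $\Phi_e(\Delta)$, $e\in E_n$, are at mutual distance at least $c_0K_n^{-3}$.
\end{enumerate}
\end{lemma}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{l:emp}}

(i) Put $\omega_M=\min\{\|i\alpha+j\beta\|:\ i,j\ge0,\ 1\le i+j\le M\}$, which is positive. A trajectory of the chain visits an arc shorter than $\omega_M$ at most once in $M$ consecutive steps. Taking expectations under a stationary law gives the bound.

(ii) Let $P$ be the transition operator of the chain. Represent $x_n$ in $(0,1]$, and put $I_n=\mathbf 1_{D_n<Vx_n}$ and $\tilde x_{n+1}=x_n+\alpha+I_n(\beta-\alpha)$. By the strong law for bounded martingale differences, the time averages of
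\[
I_n-g(x_n)\qquad\text{and}\qquad \varphi(\tilde x_{n+1})-P\varphi(x_n)
\]
tend to $0$ almost surely, for all $\varphi$ in a countable dense subset of $C(\T)$.

On the event considered, the indices $n$ with $0<W_n\le V$ and $W_{n+1}\neq0$ have density one. For these indices, $\tilde x_{n+1}=x_{n+1}$ and $I_n=L_{n+1}-L_n$. The argument of (i) therefore gives $\mu(U)\le1/M$ for each open arc $U$ shorter than $\omega_M$, so $\mu$ has no atoms. The functions $g$ and $P\varphi$ are bounded and have countably many discontinuities, so their averages converge to their $\mu$-integrals along the subsequence. This gives $\int\varphi\,d\mu=\int P\varphi\,d\mu$ and $L_n/n\to\int g\,d\mu$. \qed

\medskip
Applied to a trajectory of the $(\theta,g)$-chain itself, the same argument shows that a stationary law exists whenever $\theta$ is independent.

\subsection{Proof of Proposition~\ref{p:cross}}

Suppose the conclusion is false. By ergodic decomposition and Birkhoff's theorem, there are points $y_1,y_2\in\T$ and numbers $\ell_1\ne\ell_2$ such that the chain started at $y_i$ makes $\beta$-steps with almost sure frequency $\ell_i$.

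\paragraph*{A limit lattice with no horizontal vector.}
Call a non-zero vector of $\R^3$ \emph{horizontal} if its last coordinate is $0$. For $R=2^m$, consider the unimodular lattice
\[
\Lambda_R=\big\{\big(z/R,\ R^2(\theta\cdot z+l)\big):\ z\in\Z^2,\ l\in\Z\big\}.
\]
We have $\Lambda_{2R}=\gamma\Lambda_R$ with $\gamma=\operatorname{diag}(1/2,1/2,4)$. If \eqref{dirichlet} has no solution, every non-zero vector of $\Lambda_{2^m}$ has length at least $\min(1,\varepsilon)$. By regularity and Mahler's compactness criterion, $\Lambda_{2^m}$ therefore lies in a fixed compact set of lattices for a set of $m$ of positive upper density.

It follows that $N^{-1}\sum_{m\le N}\delta_{\Lambda_{2^m}}$ has a non-zero vague limit point, which is a finite $\gamma$-invariant measure. By Poincar\'e recurrence, its support contains a lattice $\Lambda$ whose forward $\gamma$-orbit returns infinitely often to a compact set. Since $\gamma$ contracts horizontal vectors, $\Lambda$ has none. Since $\Lambda$ is in the support, $\Lambda_R\to\Lambda$ along a sequence $R\to\infty$. All limits below are taken along subsequences of this one.

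\paragraph*{The environment.}
For $z\in\Z^2$ and a \emph{height} $w\in\R$, put $\pi_R(z,w)=\theta\cdot z-w/R^2\in\T$. For each $x\in\T$, the set
\[
\Sigma_R(x)=\{(z/R,w):\ \pi_R(z,w)=x\}
\]
is a coset of $\Lambda_R$. Let $\kappa$ be the Stieltjes measure of $g$ on $(0,1)$ plus a unit mass at the point $1$ of $\T$. Then $\kappa(\T)\le2$, and $|g(x)-g(x')|\le\kappa(U)$ for every closed arc $U$ containing $x$ and $x'$. Define a measure on $\R^3$ by
\[
\kappa_R(\mathcal C)=\int_\T\#\big(\Sigma_R(x)\cap\mathcal C\big)\,\kappa(dx).
\]
If $\mathcal C=\mathcal B\times I$ is a closed cube and $w_1,w_2\in I$, then
\begin{equation}
\label{var}
\sum_{z\in\Z^2\cap R\mathcal B}\big|g(\pi_R(z,w_1))-g(\pi_R(z,w_2))\big|\le\sum_{z\in\Z^2\cap R\mathcal B}\kappa\big(\pi_R(z,I)\big)\le\kappa_R(\mathcal C).
\end{equation}

Because $\Lambda_R\to\Lambda$, all cosets of the $\Lambda_R$ meet a fixed ball, and they have a bounded number of points in any fixed bounded set. We may thus assume that $\kappa_R$ converges vaguely to a locally finite measure $\kappa_\infty$, and that suitable points of $\Sigma_R(y_i)$ converge to a point $P_i\in\R^3$. Every point of $P_i+\Lambda$ is then a limit of points of $\Sigma_R(y_i)$.

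\paragraph*{Two crossing rays.}
Let $u_i=(1-\ell_i,\ell_i,0)$. Let $H_i$ be the smallest subspace that contains $u_i$ and is spanned by vectors of $\Lambda$. Since $\Lambda$ has no horizontal vector, $\dim H_i\ge2$. For the same reason $H_1+H_2=\R^3$: otherwise $H_1=H_2$ would be the horizontal plane.

Hence $(P_1+H_1)\cap(P_2+H_2)$ contains a line. On this line choose a point $Q$ that is not an atom of $\kappa_\infty$. Then choose a closed cube $\mathcal C=\mathcal B\times I$ centred at $Q$ with $\kappa_\infty(\mathcal C)<1/2$.

By Kronecker's theorem, $P_i+\Lambda+\{tu_i:t\ge1\}$ is dense in $P_i+\Lambda+H_i$. So there are $P_i'\in P_i+\Lambda$ and $t_i\ge1$ with $P_i'+t_iu_i$ as close to $Q$ as we wish. As $u_1$ and $u_2$ are not parallel, we can arrange two things. The heights of the rays $t\mapsto P_i'+tu_i$ are interior to $I$. Their horizontal projections cross, at positive times, at an interior point of $\mathcal B$.

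\paragraph*{Coupling.}
Choose points $(z_i/R,w_i)\in\Sigma_R(y_i)$ converging to $P_i'$. Let $(U_z)_{z\in\Z^2}$ be independent and uniform on $[0,1]$. The walk $Z_i$ starts at $z_i$. From a site $z$ it moves by $(0,1)$ if $U_z<g(\pi_R(z,w_i))$, and by $(1,0)$ otherwise. A walk never revisits a site, so $\pi_R(Z_i(n),w_i)$ is the $(\theta,g)$-chain started at $y_i$. In particular, the law of $Z_i-z_i$ does not depend on $R$. By the choice of $y_i$, the path $t\mapsto Z_i(\lfloor Rt\rfloor)/R$ converges in probability, uniformly on bounded intervals, to the projection of the $i$th ray.

From its starting point on, each walk meets each antidiagonal of $\Z^2$ exactly once. Compare the second coordinates of the two walks on the same antidiagonal. Their difference changes by at most $1$ from one antidiagonal to the next. With probability tending to $1$, it takes both signs during a stretch in which both walks stay in $R\mathcal B$. There is then a site $z\in R\mathcal B$ that both walks visit and leave by different steps. At that site, $U_z$ lies between $g(\pi_R(z,w_1))$ and $g(\pi_R(z,w_2))$.

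By \eqref{var}, the probability that such a site exists is at most $\kappa_R(\mathcal C)$. But $\limsup\kappa_R(\mathcal C)\le\kappa_\infty(\mathcal C)<1/2$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{th:exist}}

Let $\ell$ be the common value in Proposition~\ref{p:cross}. By Lemma~\ref{l:emp}(ii) and weak compactness, $L_n/n\to\ell$ almost surely on the event that the zeros of the workload have density zero. This proves the statement under \textbf{H}.

In general, $W_n=0$ with $n\ge1$ implies $X_{n-1}\le0$, so the recursion \eqref{rec} regenerates at each zero. If the mean return time to zero is infinite, the zeros have density zero almost surely. If it is finite, the renewal-reward theorem gives almost sure convergence of $L_n/n$ on the event that zero is reached. On the complementary event there are no zeros. \qed

\subsection{Proof of Lemma~\ref{l:det}}

Let $\nu$ be the difference of the two measures. By Lemma~\ref{l:emp}(i) it has no atoms. Hence $\Psi(x)=\nu((0,x])$ is continuous on $\T$ and vanishes at $c$ and at $1$. The functions $\Psi_1=\Psi\mathbf 1_{(0,c]}$ and $\Psi_2=\Psi\mathbf 1_{(c,1]}$ are continuous, and their distributional derivatives are the restrictions of $\nu$ to the two arcs. Invariance of $\nu$ gives
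\[
\Psi(x)=\Psi_1(x-\alpha)+\Psi_2(x-\beta)+\text{constant},
\]
and integration over $\T$ shows that the constant is $0$. Thus $|\Psi(x)|\le|\Psi_1(x-\alpha)|+|\Psi_2(x-\beta)|$. The two sides are continuous and have the same integral, so they are equal. It follows that $|\Psi(f_{\theta,c}(x))|\ge|\Psi(x)|$ for all $x$.

The open set $\{\Psi\ne0\}$ is therefore forward invariant, and it avoids both discontinuities. So $f_{\theta,c}$ translates each of its components into a component. If the set is not empty, it has finitely many components of maximal length, and each of them is translated onto one of them. Some iterate then translates a proper arc onto itself. This gives $i\alpha+j\beta\in\Z$ with $i,j\ge0$ and $i+j\ge1$, contrary to independence. Hence $\Psi=0$. \qed

\subsection{Proof of Theorem~\ref{th:const}}

(i) Put $c=D/V$ and $c'=D'/V$. Take any orbits $(x_n)$ of $f_{\theta,c}$ and $(x'_n)$ of $f_{\theta,c'}$, with loss counts $L_n$ and $L'_n$. Then
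\[
x'_n-x_n=x'_0-x_0+(L'_n-L_n)(\beta-\alpha)\pmod 1 .
\]
Since $\beta-\alpha$ is irrational, there is $m\ge0$ with $x'_0-x_0+m(\beta-\alpha)\in(0,c'-c)$ modulo $1$. Whenever $L'_n-L_n=m$, the inclusion $x'_n\in(c',1]$ forces $x_n\in(c,1]$. So $L'_n-L_n$ never exceeds $m$. Birkhoff's theorem now gives $\ell_+(D')\le\ell_-(D)$.

Next let $c_i\to c$, and let $\mu_i$ be $f_{\theta,c_i}$-invariant with weak limit $\mu$. By Lemma~\ref{l:emp}(i), $\mu$ has no atoms, and the $\mu_i$-mass of the arc between $c_i$ and $c$ tends to $0$. Hence $\mu$ is $f_{\theta,c}$-invariant and $\mu_i((c_i,1])\to\mu((c,1])$. The one-sided limits of $\ell_\pm$ at $D$ therefore lie in $[\ell_-(D),\ell_+(D)]$. The inequality just proved identifies them.

(ii) This follows from Lemma~\ref{l:det} and Lemma~\ref{l:emp}(ii).

(iii) By (i), the open intervals $(\ell_-(D),\ell_+(D))$ are pairwise disjoint, so at most countably many are non-empty. For a regular pair all are empty, by Proposition~\ref{p:cross}, and continuity follows from (i). \qed

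\subsection{Proof of Lemma~\ref{l:ren}}

Put $u=v/q=b'-\bar qa'/q$. The hypotheses give
\[
0.95\,b'\le u<b'<u+a',\qquad 0.9\,b'<\delta<b',\qquad \delta+d'=b',\qquad \delta+v'<1.1\,b'<2u\le v .
\]
Also $a\ge p(b'-a')>0$, so $T$ is well defined. The claims on $J'$ follow from $a'<\delta$, from $d'-b'=-\delta$ and from $\delta+v'<v$.

On $(0,v)$ we use the coordinate $y=v-x$, in which $h(x')$ is $y=\delta+x'$. Call a residue modulo $v$ \emph{admitted} if it has a representative in $(\delta,v)$. From an admitted $y$, an A-step followed by the necessary V-steps leads to $y+a$ modulo $v$. From $y\in(0,\delta)$, a B-step followed by the necessary V-steps leads to $y+b$ modulo $v$. Both statements require only that the new residue is not $0$. Below we count A- and B-steps only. The number of V-steps is then determined by the total displacement, and \eqref{up} gives the stated values.

Since $a=pu-a'/q$, we have for every integer $i$
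\[
ia\equiv r_iu-ia'/q\pmod v,\qquad\text{where } r_i\in\{0,\dots,q-1\},\quad r_i\equiv ip\pmod q .
\]
Moreover $r_i$ equals $0$, $q-1$ or $1$ exactly when $i$ is congruent modulo $q$ to $0$, $\bar q$ or $-\bar q$, respectively. We obtain four facts.
\begin{enumerate}[(a)]
\item \emph{If $\delta\le y<1.1\,b'$, $1\le i<q$ and $i\ne\bar q$, then $y+ia$ is admitted.} Here $1\le r_i\le q-2$. So $y+r_iu-ia'/q$ exceeds $\delta+u-a'>\delta$, and is less than $1.1\,b'+v-2u<v$.
\item \emph{If $\delta\le y<b'$, then $y+\bar qa$ is admitted.} It is congruent to $v-(b'-y)\in(v-0.1\,b',v)$.
\item \emph{If $v'<y<1.1\,b'$ and $1\le i<q-\bar q$, then $y-ia$ is admitted.} Here $1\le r_{-i}\le q-2$. So $y+r_{-i}u+ia'/q$ exceeds $a'+u>\delta$, and is less than $1.2\,b'+v-2u<v$.
\item \emph{If $1\le i<q-\bar q$, then $ia$ is admitted.} Here $2\le r_i\le q-1$, and $2u-a'>\delta$.
\end{enumerate}

(i) Let $y=\delta+x'$. If $0<x'<d'$, then $\delta<y<b'$. By (a) and (b), the orbit makes $q$ A-steps and no B-step, and reaches $y+qa\equiv y-a'$.

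If $d'<x'<v'$, then $b'<y<1.1\,b'$. By (a), the orbit makes $\bar q$ A-steps and reaches $y+\bar qa\equiv y-b'$.

If $-\delta<x'<0$, then $0<y<\delta$. The orbit makes a B-step and reaches $y+b\equiv y+v'-ja$. We have $j<q-\bar q$ and $v'<y+v'<1.1\,b'$. By (c), it then makes $j$ A-steps and reaches $y+v'$.

In each case the final point is $h(T'x')$.

(ii) From $-a$, one V-step leads to $y=a$. By (d), the orbit then makes $q-\bar q-1$ A-steps and reaches $(q-\bar q)a\equiv b'-a'=\delta+(d'-a')$.

(iii) The point $d-a$ has residue $y\equiv\delta+a$. By (a) and (b) with $y=\delta$, the orbit makes $q-1$ A-steps and reaches $\delta+qa\equiv\delta-a'$. \qed

\subsection{Proof of Lemma~\ref{l:sep}}

Write $K=K_n$. Part (i) follows from Chebyshev's estimate for the number of primes in $[K/4,K/2]$.

For any digit and any $(s,t)\in\Delta$, formula \eqref{down} gives
\[
\frac av=\frac pq-\frac{s}{q(q-\bar qs)},\qquad \frac bv=k-\frac{jp}q+\frac{t+js/q}{q-\bar qs}.
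\]
Since $q-\bar qs\ge0.95\,q$ and $j<q/2$,
\begin{equation}
\label{near}
0\le\frac pq-\frac av\le\frac1{9q^2},\qquad 0\le\frac bv-\Big(k-\frac{jp}q\Big)\le\frac1{6q}.
\end{equation}
For $e\in E_n$ we get $0<a\le v$ and $15K\le b/v\le18K$. Hence $\Phi_e(\Delta)\subset\Delta\cap\{s>0\}$.

By \eqref{up}, the inverse of $\Phi_e$ is
\begin{equation}
\label{inv}
(s^*,t^*)\longmapsto\Big(\frac{pt^*-qs^*}{\bar pt^*-\bar qs^*},\ \frac{1+js^*-kt^*}{\bar pt^*-\bar qs^*}\Big).
\end{equation}
The numerators and the denominator are affine, with coefficients $O(K)$. On $\Phi_e(\Delta)$ both quotients lie in $[0,1]$, and the denominator equals $b'/b\ge1/(36K^2)$. So the inverse is Lipschitz on $\Phi_e(\Delta)$ with constant $O(K^3)$. This proves (ii).

For (iii), note that $(p,q)$ determines $(\bar p,\bar q)$. Distinct reduced fractions $p/q$ differ by at least $1/(4K^2)$. By \eqref{near}, the corresponding values of $a/v$ differ by at least $1/(8K^2)$. For fixed $(p,q)$, distinct pairs $(j,k)$ give distinct multiples $k-jp/q$ of $1/q$, because $j<q$. By \eqref{near}, the corresponding values of $b/v$ differ by at least $1/(3K)$.

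Finally, $a/v=s^*/t^*$ and $b/v=1/t^*$. On $\Delta\cap\{t^*\ge1/(18K)\}$ these functions have Lipschitz constants $O(K)$ and $O(K^2)$, respectively. In both cases the distance is therefore at least $c_0K^{-3}$. \qed

\subsection{Proof of Theorem~\ref{th:dim}}

Theorem~\ref{th:exist} and \eqref{kklm} give $\dim_H\mathcal E\le4/3$. We prove the lower bound.

\paragraph*{The first digit.}
The map $(\sigma,V)\mapsto(\xi,\chi)=((1-\sigma)/V,1/V)$ sends $\mathcal O$ onto an open subset of $\{0<\xi<\chi<1\}$. This subset contains a point with $\xi$ irrational and $\chi=k_1-j_1\xi$ for some integers $j_1,k_1\ge1$.

Let $\bar p/\bar q$ be a convergent of $\xi$. Take $q\in[2\bar q,3\bar q)$ with $q\bar p\equiv1\pmod{\bar q}$, and put $p=(q\bar p-1)/\bar q$. For large $\bar q$, the tuple $e_1=(p,q,\bar p,\bar q,j_1,k_1)$ is a digit. By \eqref{near}, $(a/v,b/v)$ is then uniformly close to $(\xi,\chi)$ on $\Delta$. Fix $e_1$ so that $b>0$ on $\Delta$ and so that every $(1-\sigma,V)\in\Phi_{e_1}(\Delta)$ satisfies
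\begin{equation}
\label{first}
(\sigma,V)\in\mathcal O,\qquad V(1-2/q)>1 .
\end{equation}
By \eqref{inv}, there is $c_1>0$ with $|\Phi_{e_1}(\zeta)-\Phi_{e_1}(\zeta')|\ge c_1|\zeta-\zeta'|$ on $\Delta$. Fix $0<\eta<1/(2j_1+2)$. The integer $n_0$ will be chosen depending only on $e_1$ and $\eta$.

\paragraph*{The parameters.}
Choose any digits $e_n\in E_n$, $n\ge2$. By compactness there are points $\zeta_n\in\Delta$, $n\ge1$, with $\zeta_{n-1}=\Phi_{e_n}(\zeta_n)$ for $n\ge2$. Define $(1-\sigma,V)=\Phi_{e_1}(\zeta_1)$, and let $F\subset\mathcal O$ be the set of all pairs $(\sigma,V)$ obtained in this way.

Rescaling gives positive triples $(a_n,v_n,b_n)$, with $(a_0,v_0,b_0)=(1-\sigma,V,1)$, such that $e_n$ links levels $n-1$ and $n$ as in \eqref{down}. We have $b_{n+1}\le v_n/(0.95\,q_{n+1})<v_n$ for $n\ge0$, and $v_n\le b_n/10$ for $n\ge1$. Put
\[
\delta_n=\sum_{i>n}(b_i-v_i)=b_{n+1}-\sum_{i>n}(v_i-b_{i+1}).
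\]
Then $0<\delta_n<b_{n+1}<v_n$ and $\delta_{n-1}=b_n-v_n+\delta_n$. We take the patience
\[
D=V-\delta_0 ,
\]
which lies in $(1,V)$ by \eqref{first}.

Let $T_n=T[a_n,v_n,b_n,\delta_n]$ and $d_n=v_n-\delta_n$. Lemma~\ref{l:ren} applies to each pair $(T_{n-1},T_n)$. Denote its interval and its reflection by $J_n$ and $h_n$. For $n\ge2$ we have $h_n(J_n)\subset(0,v_{n-1})\subset J_{n-1}$. Hence $h_1\circ\dots\circ h_n$ turns each step of $T_n$ in $J_n$ into an orbit segment of $T_0$.

\paragraph*{Two loss frequencies.}
To an orbit segment of $T_0$ attach the vector $\mathbf c=(\text{customers},\text{losses})$. Write $|\mathbf c|$ for its first coordinate, and $\fr(\mathbf c)\in[0,1]$ for the second divided by the first. Let $\bA_n,\bV_n,\bB_n$ be the vectors of the segments that correspond to the three steps of $T_n$. Then $\bA_0=(1,0)$, $\bV_0=(0,0)$, $\bB_0=(1,1)$, and Lemma~\ref{l:ren}(i) gives
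\begin{align*}
\bA_n&=q_n\bA_{n-1}+p_n\bV_{n-1},\\
\bV_n&=k_n\bV_{n-1}+j_n\bA_{n-1}+\bB_{n-1},\\
\bB_n&=\bar q_n\bA_{n-1}+\bar p_n\bV_{n-1}.
\end{align*}
In particular $|\bB_n|\le|\bA_n|$, $\fr(\bA_1)=0$ and $\fr(\bV_1)=1/(j_1+1)$.

Put $\rho_n=|\bV_n|/|\bA_n|$ and let $n\ge2$. In the formulas for $\bA_n$ and $\bV_n$, divide the size of the later terms by the size of the first term. By \eqref{sizes}, the two ratios are at most
\begin{equation}
\label{err}
4\varepsilon_n\rho_{n-1}\qquad\text{and}\qquad\varepsilon_n/\rho_{n-1}.
\end{equation}
These numbers bound $|\fr(\bA_n)-\fr(\bA_{n-1})|$ and $|\fr(\bV_n)-\fr(\bV_{n-1})|$, respectively. If both are at most $1$, then
\[
4\le\frac{k_n}{2q_n}\le\frac{\rho_n}{\rho_{n-1}}\le\frac{2k_n}{q_n}\le34 .
\]
Choose $n_0$ so large that $4\varepsilon_n34^{n}\rho_1$ and $\varepsilon_n/\rho_1$ are at most $\eta2^{-n}$ for all $n\ge2$. By induction, $4^{n-1}\rho_1\le\rho_n\le34^{n-1}\rho_1$, and both numbers in \eqref{err} are at most $\eta2^{-n}$. Therefore
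\begin{equation}
\label{freq}
\fr(\bA_n)\le\eta,\qquad \fr(\bV_n)\ge\frac1{j_1+1}-\eta\qquad(n\ge1),\qquad\text{and}\qquad\rho_n\to\infty .
\end{equation}

\paragraph*{The queue started empty.}
We claim that for every even $n$, the $T_0$-orbit of $-a_0$ passes through $h_1\circ\dots\circ h_n(-a_n)$. This is trivial for $n=0$. By Lemma~\ref{l:ren}(ii), the $T_n$-orbit of $-a_n$ reaches $h_{n+1}(d_{n+1}-a_{n+1})$. By Lemma~\ref{l:ren}(iii), the $T_{n+1}$-orbit of $d_{n+1}-a_{n+1}$ reaches $h_{n+2}(-a_{n+2})$. For $i\ge1$ the points $-a_i$ and $d_i-a_i$ belong to $J_i$, so both segments descend to $T_0$. The claim follows by induction.

Let $\bS_n$ be the vector of the initial segment so obtained, with $C_0$ included. Then $\bS_0=\bA_0$ and
\[
\bS_{n+2}-\bS_n=\big[(q_{n+1}-\bar q_{n+1}-1)\bA_n+(p_{n+1}-\bar p_{n+1}+1)\bV_n\big]+\bA_{n+2}-\bA_{n+1}.
\]
The bracket lies between $0$ and $\bA_{n+1}$ in each coordinate. So each coordinate of $\bS_n-\bA_n$ is at most $\sum_{i<n}|\bA_i|$ in absolute value. This sum is $o(|\bA_n|)$, because $|\bA_i|\ge q_i|\bA_{i-1}|$ and $q_i\to\infty$.

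At $-a_n$ the map $T_n$ makes a V-step. Hence both $\bS_n$ and $\bS_n+\bV_n$ have the form $(N,L_N)$ for the queue started empty, with $N\to\infty$. Along even $n$ we have $\fr(\bS_n)-\fr(\bA_n)\to0$. Since $\rho_n\to\infty$, we also have $\fr(\bS_n+\bV_n)-\fr(\bV_n)\to0$. By \eqref{freq},
\begin{equation}
\label{osc}
\liminf_{N\to\infty}\frac{L_N}N\le\eta<\frac1{j_1+1}-\eta\le\limsup_{N\to\infty}\frac{L_N}N .
\end{equation}
Thus $F\subset\mathcal E_0\cap\mathcal O$.

\paragraph*{The dimension.}
Put
\[
M_n=\prod_{i=2}^n\#E_i,\qquad \lambda_n=c_1\prod_{i=2}^nc_0K_i^{-3},
\]
where we may assume $c_0\le1$. By Lemma~\ref{l:sep}(ii) and (iii), two points of $F$ whose digits differ at some index $\le n$ are at distance at least $\lambda_n$. The sum $\Gamma_n=\sum_{i=2}^n\log K_i$ has order $n^3$. By Lemma~\ref{l:sep}(i) and the definition of $\lambda_n$,
\[
\log M_n\ge4\Gamma_n-O(n^2),\qquad -\log\lambda_{n+1}=3\Gamma_n+O(n^2).
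\]
So for each $0<s<4/3$ we have $1/M_n\le\lambda_{n+1}^s$ for all large $n$.

Cover $F$ by countably many sets $U_i$ of small positive diameter, and define $n(i)$ by $\lambda_{n(i)+1}\le\operatorname{diam}U_i<\lambda_{n(i)}$. All points of $F\cap U_i$ share their digits up to index $n(i)$. Every digit sequence gives a point of $F$, so the corresponding cylinders cover $\prod_{n\ge2}E_n$. Using the product of the uniform measures on the $E_n$, we get
\[
1\le\sum_i\frac1{M_{n(i)}}\le\sum_i(\operatorname{diam}U_i)^s .
\]
Hence $\dim_HF\ge4/3$.

For the last assertion, take $\mathcal O=(0,1)\times(1,\infty)$, an irrational $\xi\in(0,1/2)$ and $j_1=k_1=1$. Then \eqref{osc} gives the stated bounds. \qed

\subsection{Proof of Corollary~\ref{cor}}

For regular $\theta$, an invariant probability measure exists by the remark after the proof of Lemma~\ref{l:emp}. It is unique by Proposition~\ref{p:cross} and Lemma~\ref{l:det}. Together with \eqref{kklm}, this gives the upper bound.

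The pairs $(\sigma,V)$ with $1,\sigma,V$ rationally dependent lie on countably many lines. Removing them from $\mathcal E_0$ leaves a set of dimension $4/3$. For each remaining pair, Theorem~\ref{th:const}(ii) shows that $f_{\theta,D/V}$ has more than one invariant probability measure for some $D$. The map $(\sigma,V)\mapsto\theta$ preserves Hausdorff dimension, which gives the lower bound. \qed

\end{document}
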